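# Simultaneously Optimal Weak Regret and Sample Complexity in Dueling Bandits, and Their Exact Trade-off

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dueling bandit learner is usually judged by one of two objectives. In *regret minimization* (RM) under weak regret, it should seldom present a pair that omits the best arm. In *best arm identification* (BAI), it should name that arm quickly, with error at most $\delta$. Existing joint guarantees depend on the smallest gap between any two arms, and they do not determine when the objectives conflict.

Assuming only a Condorcet winner, we give an algorithm that takes a regret allowance $\rho\ge0$ and needs no knowledge of the instance. Its expected weak regret is at most $\rho\log(1/\delta)+O(\Phi)$. Here $\Phi=H(1+\mathrm{Ent})$, where $H$ is the sum of the winner's inverse squared gaps and $\mathrm{Ent}$ is their gap entropy. As $\delta\to0$, its sample complexity has the best leading constant compatible with this regret, on every preference matrix. This determines the whole first-order trade-off.

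With $\rho=0$, the regret bound is independent of $\delta$. The sample complexity is then optimal up to a constant factor for every list of winner gaps in $(0,1/4]$ and every $\delta\le0.1$, apart from one unavoidable additive iterated logarithm. The regret is also optimal whenever the closest rival contributes at most half of $H$.

**KEYWORDS:** dueling bandits, weak regret, best arm identification, gap entropy

## 1 INTRODUCTION

Recommenders and language-model evaluators often learn by showing two items and recording which one a user prefers. The dueling bandit problem models this interaction. A pair without the best item may disappoint the user, which is the concern of RM. Every comparison also takes effort, which is the concern of BAI.

Ma, Ding, Zhang and Zhou [11] showed that one algorithm can serve both objectives when the $N$ arms are totally ordered. Wang and Ding [16] removed the total order and the factors of $\log N$, with a regret bound that grows as $\delta$ decreases. Both results depend on the smallest gap $\Delta$ between any two arms. That gap can be far below the winner's smallest gap $\Delta^*$, and even $\Delta^*$ describes only one competitor. This leads to our question:

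*On a given instance, which combinations of regret and sample complexity are achievable, and can an algorithm reach the best of them without knowing the instance?*

**Table 1: Joint guarantees, up to constant factors.** $R$ is the weak regret and $\Lambda=\Delta^{*-2}\log\log(4\Delta^{*-2})$. Always $\Phi=O(N/\Delta^{*2})$.

| | Assumption | Sample complexity | $\mathbb E R$ |
|---|---|---|---|
| [11], Theorem 3.5 | total order | $R+\frac{N}{\Delta^{*2}}\log\frac{N}{\Delta^*\delta}$ | $\frac{N\log N}{\Delta^6}$ |
| [16] | Condorcet, $\Delta>0$ | $\frac N{\Delta^2}\log\frac1{\Delta\delta}$ | $\frac N{\Delta^2}\log\frac1{\Delta\delta}$ |
| Ours, $\rho=0$ | Condorcet | $H\log\frac1\delta+\Phi+\Lambda$ | $\Phi$ |

Our answer has two parts. When difficulty is measured by the winner's gaps, the objectives are compatible at every confidence level (Table 1). When it is measured by the entire matrix, they are compatible exactly if the winner is a strongest opponent of every other arm. Otherwise they obey a piecewise linear trade-off, and our algorithm attains each of its points. Both parts rest on a reduction that runs arbitrary certification procedures with a regret overhead independent of $\delta$.

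## 2 PROBLEM FORMULATION

There are $N\ge2$ arms and an unknown matrix $(p_{ij})$ with $p_{ij}+p_{ji}=1$.

**Assumption 1 (Condorcet winner).** *Some arm $a^*$ has $\Delta_j:=p_{a^*j}-\frac12>0$ for all $j\ne a^*$.*

Cycles and ties among the other arms are allowed. Throughout, $\delta\in(0,0.1]$ and $L=\log(1/\delta)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

**The learning procedure.** In each round the learner selects a pair $(i,j)$. Arm $i$ wins with probability $p_{ij}$, independently of the past. At a stopping time $\tau$ the learner announces an arm, and it may then halt or keep playing.

**Objective 1: Regret Minimization.** The weak regret $R$ is the number of rounds whose pair omits $a^*$, as in [2]. Our upper bounds hold over an infinite horizon. Our lower bounds count only rounds up to $\tau$.

**Objective 2: Best Arm Identification.** A learner is *$\delta$-correct* if, on every matrix satisfying Assumption 1, $\tau$ is almost surely finite and the announcement is wrong with probability at most $\delta$. Its sample complexity is $\tau$.

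We use three measures of difficulty.

- **Winner gaps.** Let $h_j=\Delta_j^{-2}$, $H=\sum_jh_j$, $h=\max_jh_j$ and $\Lambda=h\log\log(4h)$.
- **Gap entropy** [3]. Arm $j$ has *scale* $k_j=\lceil\log_2h_j\rceil$, and $\kappa=\max_jk_j$. Put
$$H_k=\sum_{j:k_j=k}h_j,\qquad \mathrm{Ent}=\sum_k\frac{H_k}H\log\frac H{H_k},\qquad\Phi=H(1+\mathrm{Ent}).$$
Gibbs' inequality gives $\Phi\le\sum_kH_k\log(e/w_k)$ for any weights with $\sum_k w_k\le1$. Taking $w_k=2^{k-\kappa-1}$ for $k\le\kappa$ shows $\Phi\le CNh$.
- **Trade-off curve.** Let $d(p)=\mathrm{kl}(p,\frac12)$, where $\mathrm{kl}$ is binary relative entropy. Put $\alpha_j=d(p_{a^*j})$ and $\beta_j=d(\max_ip_{ij})\ge\alpha_j$. Define
$$K(\rho)=\min_{y\ge0,\ \sum_jy_j\le\rho}F(y),\qquad F(y)=\sum_{j\ne a^*}\Big(y_j+\frac{(1-\beta_jy_j)_+}{\alpha_j}\Big).\tag{1}$$
Informally, arm $j$ meets its strongest opponent $y_jL$ times, and duels with $a^*$ supply the remaining evidence against it. The function $K$ is continuous, nonincreasing and piecewise linear, with $K(0)=\sum_j1/\alpha_j$ and $K(\infty)=\sum_j1/\beta_j$.

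## 3 PROPOSED APPROACH

We first construct budgeted routines that find and test a candidate. We use them in a general reduction, instantiate it, and then prove lower bounds. Every call uses fresh duels. Proofs are in Appendix A.

### 3.1 Finding and testing a candidate

Both routines use the step $\mathrm{Filter}(b,S,k,\zeta)$, where $\zeta\ge1$. It duels $b$ against each $j\in S\setminus\{b\}$ exactly $\lceil8\cdot2^k\zeta\rceil$ times. It removes $j$ from $S$ if the win rate of $b$ is at least $\frac12+\frac12 2^{-k/2}$.

Without transitivity, arms have no numerical means by which to rank them. We look instead for a *pivot*, an arm that clearly beats many others. To this end, regard each $b\in S$ as a Bernoulli arm. A pull draws $j$ uniformly from $S\setminus\{b\}$ and duels $(b,j)$ exactly $8\cdot2^k$ times. It pays 1 if the win rate of $b$ is at least $\frac12+\frac322^{-k/2}$.

$\mathrm{Pivot}(S,k)$ applies Median Elimination [6] to these arms. That algorithm uses a deterministic number $O(|S|)$ of pulls. With probability at least $0.99$, it returns an arm whose mean is within $0.1$ of the largest.

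**Algorithm 1: Search$(T)$**

1. Set $S=[N]$ and $k=1$.
2. While $m:=|S|-1$ is positive:
   - Set $b=\mathrm{Pivot}(S,k)$.
   - Run $\mathrm{Filter}(b,S,k,\zeta)$ with $\zeta=\log(e+\frac T{2^km})+5$.
   - If fewer than $m/6$ arms were removed, increase $k$ by one.
3. Return an arm of $S$. Do so early if the next call would take the total beyond $T$ duels.

**Lemma 3.1.** *If $T\ge C\Phi$, then Search$(T)$ returns $a^*$ with probability at least $0.99$.*

The second routine has parameters $B\ge5$ and $s\ge0$. All its duels involve the candidate $a$.

**Algorithm 2: Test$(a,T,B,s)$**

1. Set $S=[N]\setminus\{a\}$.
2. For $k=1,2,\dots$:
   - If $S$ is empty, **pass**.
   - Set $m_k=|S|$ and $\bar m_k=\max_{l\le k}4^{l-k}m_l$.
   - Set $\zeta_k=\log(e+\frac T{2^km_k})+B+s/\bar m_k$.
   - If $\mathrm{Filter}(a,S,k,\zeta_k)$ would take the total beyond $T$ duels, **fail**. Otherwise run it.

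**Lemma 3.2.**

1. *If $T\ge C(\Phi+HB+hs)$, then $a^*$ passes with probability at least $1-e^{-B}$.*
2. *For every $T$, each $a\ne a^*$ passes with probability at most $e^{-B}$.*
3. *With $B_\delta=2\log(100/\delta)$,*
$$\sum_{a\ne a^*}\sum_{r\ge1}\mathbb P\big[\mathrm{Test}(a,2^r,B_\delta,8\log r)\text{ passes}\big]\le\delta/2.$$

Part 3 covers all candidates and all budgets, although $B_\delta$ contains no $\log N$.

### 3.2 Certification at a fixed cost in regret

A *certifier* for arm $a$ is any dueling procedure that may eventually accept $a$. The reduction keeps one certifier per arm and resumes it whenever that arm is the candidate.

**Algorithm 3: Search and Certify**

For phases $r=1,2,\dots$:

1. Set $T=2^r$, $a=\mathrm{Search}(T)$ and score $=1$.
2. For $\ell=1,2,\dots$, while the score is positive:
   - Give the certifier of $a$ a slot of $\ell T$ duels. Once it has accepted, fill its slots with arbitrary duels involving $a$.
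   - Run Test$(a,T,5,0)$. Add one to the score on a pass, and subtract one on a failure.

The first time a certifier accepts, announce its arm.

**Theorem 3.3.** *Suppose the certifier of $a^*$, run alone, accepts after $V$ duels, of which $V'$ omit $a^*$. Let $U$ count the rounds of Algorithm 3 spent in Search or with a wrong candidate. Then $\mathbb EU\le C\Phi$, and*
$$R\le U+V',\qquad\tau\le U+2V,\qquad\mathbb E\tau\le\mathbb EV+C\big(\Phi+\sqrt{\Phi\,\mathbb EV}\big).$$
*The error probability is at most the sum, over $a\ne a^*$, of the probabilities that the certifier of $a$ ever accepts when run alone.*

**Remark 1.** The tests that retain a candidate have constant confidence, and they incur no regret when the candidate is right. This is why $U$ does not depend on $\delta$. The growing slots preserve the leading constant of $\mathbb EV$.

### 3.3 An implementation attaining the optimal trade-off

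Our certifier first spends its regret allowance on evidence from strong opponents. It then tries a test with the optimal leading constant, and finally falls back on Algorithm 2.

**Algorithm 4: Certifier of $a$, with inputs $\delta$ and $\rho$**

1. **Side evidence.** Set $E_j=1$ for $j\ne a$, and $n_0=\lceil\sqrt L\rceil$. Skip the rest of this stage if $N^2n_0>\rho L$. Otherwise duel every pair $n_0$ times to obtain an empirical matrix $\hat p$. If $a$ is its Condorcet winner:
   - Let $\hat y$ solve (1) for $\hat p$, with allowance $\rho-N^2n_0/L$.
   - For $j\ne a$, let $i_j$ maximize $\hat p_{ij}$, and set $\theta_j=\min\{\hat p_{i_jj},1-1/L\}$.
   - Duel $(i_j,j)$ another $\lfloor\hat y_jL\rfloor$ times. Multiply $E_j$ by $2\theta_j$ when $i_j$ wins, and by $2(1-\theta_j)$ when it loses.
2. **Sequential tests.** Set $\gamma_j=\big(\log\frac{4N}{\delta(1+E_j)}\big)_+$. For each $j\ne a$ in turn, duel $(a,j)$ until the number $n$ of these duels and the win rate $w$ of $a$ satisfy
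$$w>\tfrac12,\qquad n\,d(w)\ge\gamma_j+\log(n(n+1)).$$
Accept if all these tests finish within $\lfloor L^2\rfloor$ duels in total. Otherwise abandon the stage at that point.
3. **Fallback.** Run Test$(a,2^r,B_\delta,8\log r)$ for $r=1,2,\dots$, and accept at the first pass.

**Theorem 3.4 (Main result).** *For every $\rho\in[0,\infty)$, Algorithm 3 with these certifiers is $\delta$-correct. On every matrix satisfying Assumption 1, it has the following guarantees simultaneously.*

- ***Regret.*** $\ \mathbb ER\le\rho L+C\Phi$.
- ***Sample complexity.*** $\ \mathbb E\tau\le C\big((H+\rho)L+\Phi+\Lambda\big)$. *With probability at least $1-\delta/2$, the same bound holds for $\tau-U$, where $\mathbb EU\le C\Phi$.*
- ***Leading constant.*** $\ \lim_{\delta\to0}\mathbb E\tau/L=K(\rho)$.

**Remark 2.** Even in the worst case over the gaps, $\rho=0$ gives regret $O(N/\Delta^{*2})$ and sample complexity $O(NL/\Delta^{*2}+\Lambda)$. These improve both earlier rows of Table 1 in both objectives.

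### 3.4 Lower bounds

Given $0=\Delta_1<\Delta_2\le\dots\le\Delta_N\le\frac14$, the *linear matrix* has entries $p_{ij}=\frac12+\Delta_j-\Delta_i$. Its winner is arm 1, and its winner gaps are the given list. Let $\Phi^-$ be the value of $\Phi$ for $\Delta_3,\dots,\Delta_N$, with $\Phi^-=0$ if $N=2$.

**Theorem 3.5.** *Every $\delta$-correct learner obeys the following bounds.*

1. *On every matrix satisfying Assumption 1, $\mathbb E\tau\ge L'K(\mathbb ER/L')$, where $L'=\log\frac1{2.4\delta}$.*
2. *On every linear matrix, with labels permuted uniformly at random, $\mathbb E\tau\ge c(HL+\Phi)$ and $\mathbb ER\ge c\Phi^-$.*
3. *In part 2, fix $\Delta_3,\dots,\Delta_N$. Then $\mathbb E\tau\ge c\Lambda$ along some sequence $\Delta_2\to0$.*

**Remark 3 (Optimality for a list of gaps).** We have $\Phi\le2(\Phi^-+h)$. To see this, apply Gibbs' inequality to the equal mixture of a point mass at $\kappa$ and the scale proportions of the shortened list. Thus the regret bounds for $\rho=0$ match whenever $h\le H/2$. When one rival dominates $H$, they can differ by an additive $O(h)$, and we do not close that difference.

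**Remark 4 (The exact trade-off).** By Theorems 3.4 and 3.5(1), $K(\rho)$ is the best leading constant among learners with regret at most $(\rho+o(1))L$. The $j$th term of $F$ has minimum $1/\beta_j$, attained only at $y_j=1/\beta_j$ when $\beta_j>\alpha_j$. Hence the unconstrained optimum $K(\infty)$ is attainable exactly when
$$\rho\ge\sum_{j:\beta_j>\alpha_j}1/\beta_j.$$
In particular, it is attainable with regret bounded in $\delta$ if and only if $a^*$ is a strongest opponent of every other arm.

## 4 EXAMPLES

We report no experiments, and our constants are not optimized. Two calculations illustrate the results.

**Unequal gaps.** Suppose two winner gaps equal $N^{-1/2}$ and the others equal $1/4$. With $\rho=0$, our regret is $O(N)$ and our sample complexity is $O(N(L+\log\log N))$. All earlier bounds in Table 1 are at least of order $N^2$.

**Conflict under a total order.** Take three arms with $p_{12}=p_{23}=\frac34$ and $p_{13}=\frac12+\varepsilon$, where $0<\varepsilon<\frac14$. Then $K(\infty)=2/d(\frac34)$, whereas $K(0)\ge1/(4\varepsilon^2)$. Bounded regret can therefore slow identification by an arbitrarily large factor, even in the setting of [11].

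## 5 RELATED WORK

**Regret minimization.** Chen and Frazier [2] obtained horizon-independent weak regret with Winner Stays. Retaining a candidate through a random-walk score, as Algorithm 3 does, goes back to their work. Saad et al. [13] analyze gap-weighted weak regret, including bounds that use comparisons among nonwinners. Their results imply $\mathbb ER=O(N/\Delta^{*2})$, as noted in [16], but they concern regret alone.

**Best arm identification.** Maiti et al. [12] achieve $HL$ up to logarithmic factors. Karnin [9] separates finding a candidate from verifying it, as we do, and asymptotically attains the order $K(\infty)L$. Haddenhorst et al. [8] give a lower bound of that order. Saad, Thuot and Verzelen [14] prove bounds in terms of the whole matrix, up to logarithmic factors, and these can be much smaller than $HL$. Theorem 3.5(1) shows that any first-order saving below $K(0)L$ costs regret proportional to $L$.

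For numerical rewards, gap entropy was introduced by Chen and Li [3]. Allocating error in proportion to work comes from Chen, Li and Qiao [4]. Aronow, Kallus and Lopatto [1] and Yao, Zhao and Zhou [17] established the rate $HL+\Phi$, with the additive term $\Lambda$ for a single algorithm. The need for that term goes back to Farrell [7].

Two of our arguments follow [1]: the division into hard and easy arms in Appendix A.3, and the common reference law in Lemma A.3. Lemma A.2 uses the label-swapping idea of Simchowitz et al. [15]. Our additions are the pivot search, the summation over all candidates, the reduction, the entropy lower bound for regret, and the exact trade-off.

**Both objectives together.** Degenne et al. [5] interpolate between the objectives for numerical rewards. The closest works on duels are [11] and [16]. The joint algorithm of [16] completes identification before it starts exploiting, which puts $\log(1/\delta)$ into its regret bound.

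## 6 CONCLUSION

We determined the first-order trade-off between weak regret and identification time for every matrix with a Condorcet winner. One algorithm attains the whole curve. At the bounded-regret end it also meets gap-entropy bounds for both objectives at every confidence level. We leave open the sharp regret when one rival dominates, and the trade-off for an individual matrix at moderate confidence.

## A ANALYSIS

### A.1 Basic estimates

Given the past, the removals in a Filter call are independent. Hoeffding's inequality gives two bounds.

- **(F1)** If $p_{bj}\le\frac12+\frac142^{-k/2}$, then $j$ is removed with probability at most $e^{-\zeta}$.
- **(F2)** If $p_{bj}\ge\frac12+2^{-k/2}$, then $j$ is kept with probability at most $e^{-4\zeta}$.

A call with $m$ opponents uses between $8\cdot2^km$ and $9\cdot2^km\zeta$ duels. Summing over the calls executed by Test, or by Search with $B=5$, we always have
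$$\sum e^{-\zeta}\le e^{-B}\sum 2^km/T\le e^{-B}.\tag2$$

For a budget $T$, define
$$f(x)=x\log(e+T/x),\qquad W_k=\sum_l2^{-|k-l|}H_l,\qquad\Psi=H\,\mathrm{Ent}+H\log(e+T/H),$$
with $f(0)=0$. Note that $\sum_kW_k\le3H$ and $W_k\le2W_{k+1}$. Also, $\Psi/T\to0$ as $T/\Phi\to\infty$, uniformly over instances.

**Lemma A.1.** *If $X_k\ge0$ and $\mathbb EX_k\le\lambda W_k$ for all $k$, then $\mathbb E\sum_kf(X_k)\le C\max(\lambda,\sqrt\lambda)\Psi$.*

*Proof.* The function $f$ is increasing and concave, hence subadditive. For $\lambda\ge1$ we have $f(\lambda x)\le\lambda f(x)$. For $\lambda\le1$,
$$f(\lambda x)\le\lambda(1+\log(1/\lambda))f(x)\le2\sqrt\lambda f(x).\tag3$$
Therefore $\sum_kf(W_k)\le2\sum_{k,l}2^{-|k-l|/2}f(H_l)\le12\sum_lf(H_l)\le12\Psi$. The last step uses $e+T/H_l\le(H/H_l)(e+T/H)$. Jensen's inequality finishes the proof. ∎

### A.2 Proof of Lemma 3.1

Let $D_k=|\{j:h_j>2^{k-2}\}|$. These arms have $k_j\ge k-1$, so $2^kD_k\le8W_k$.

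Consider an iteration with $a^*\in S$ and $m\ge2D_k$. At least half of the winner's opponents in $S$ have $\Delta_j\ge2\cdot2^{-k/2}$. By Hoeffding's inequality, a Pivot pull pays with probability at least $0.98$ if $p_{bj}\ge\frac12+2\cdot2^{-k/2}$. It pays with probability at most $0.02$ if $p_{bj}<\frac12+2^{-k/2}$.

Thus $a^*$ has mean at least $0.49$, and with probability at least $0.99$ the pivot has mean at least $0.39$. In that case (F2) applies to at least $m/3$ opponents. By Markov's inequality, more than half of these survive with probability at most $2e^{-24}$. So the iteration removes at least $m/6$ arms with probability at least $0.98$.

Now disable the budget cutoff, and end the run as soon as $a^*$ is removed. Let $m_k$ be the value of $m$ on entering level $k$, or zero if that level is not reached. Iteration $i=0,1,\dots$ at level $k$ has $m\le(5/6)^im_k$. The level increases only in an iteration with $m<2D_k$, or through the failure just bounded. Hence
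$$\mathbb Em_{k+1}\le2D_k+0.02\sum_{i\ge0}(5/6)^i\,\mathbb Em_k\le2D_k+\tfrac18\mathbb Em_k.$$

For $X_k=2^km_k$, this gives $\mathbb EX_{k+1}\le32W_k+\frac14\mathbb EX_k$. Since $X_1=2D_1\le8W_1$, induction yields $\mathbb EX_k\le128W_k$.

By (3), level $k$ costs at most $C\sum_if((5/6)^iX_k)\le Cf(X_k)$ duels. Lemma A.1 bounds the expected total by $C\Psi$, which is at most $T/1000$ when $T/\Phi$ is large enough. The actual run is therefore cut off with $a^*$ still present with probability at most $0.001$. By (F1) and (2), it removes $a^*$ with probability at most $e^{-5}$. These two probabilities sum to less than $0.01$. ∎

### A.3 Proof of Lemma 3.2

Write $q=e^{-B}$.

**Part 1.** Disable the cutoff. The number of duels is at most
$$9\sum_k\big(f(2^km_k)+B\,2^km_k+s\,2^km_k/\bar m_k\big).$$
Split $2^km_k=X_k^0+X_k^1$, where the first term counts arms with $k\le k_j$ and the second counts arms with $k>k_j$. Always $X_k^0\le2W_k$. By (F2) and $\zeta_k\ge1+B$, arm $j$ reaches level $k>k_j$ with probability at most $q^416^{k_j-k}$. So $\mathbb EX_k^1\le2q^4W_k$.

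The terms $s2^km_k/\bar m_k$ with $k\le\kappa$ sum to at most $4hs$. For $k>\kappa$, we have $\bar m_k\ge4^{\kappa-k}m_\kappa$ and $\mathbb E[m_k\mid m_\kappa]\le q^416^{\kappa-k}m_\kappa$. The remaining terms therefore have expected sum at most $2q^4hs$.

Put $\Gamma=\Psi+HB+hs$. By subadditivity and Lemma A.1, the cost is at most $C\Gamma$ plus a nonnegative variable of mean at most $Cq^2\Gamma$. It is thus at most $2C\Gamma$ with probability at least $1-q^2$. The hypothesis on $T$ ensures $2C\Gamma\le T$, and on this event the actual test passes.

**A product bound.** Suppose that in step $k$, given the past, the unmarked members of a set $J$ are marked independently, each with probability at most $\varepsilon_k$. Suppose also that $\varepsilon_k$ is determined by the past and that $\sum_k\varepsilon_k\le x$ always. Then
$$\mathbb P[\text{all of }J\text{ is marked}]\le x^{|J|}.\tag4$$
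Indeed, let $u_k$ count the unmarked members after step $k$, and put $x_k=x-\sum_{l\le k}\varepsilon_l$. With $0^0=1$, the process $x_k^{u_k}$ is a nonnegative supermartingale, since each previously unmarked member contributes a factor of conditional mean at most $\varepsilon_k+x_k=x_{k-1}$. It starts at $x^{|J|}$ and equals one once all members are marked.

**Part 2.** Fix $a\ne a^*$. For $j\ne a$, let $g_j=(p_{aj}-\frac12)^{-2}$ if $p_{aj}>\frac12$, and $g_j=\infty$ otherwise. Call $j$ *hard* if $g_j>2T$, and *easy* otherwise. Let $u$ be the number of hard arms, and let $G$ be the sum of $g_j$ over easy arms. Since $a^*$ is hard, $u\ge1$.

Call a removal at level $k$ *premature* if $16\cdot2^k\le g_j$. By (F1), (2) and (4), all members of a fixed set $J$ are removed prematurely with probability at most $q^{|J|}$. Executed levels have $8\cdot2^k\le T$, so every removal of a hard arm is premature. The passing probability $\pi$ therefore satisfies
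$$\pi\le q^u\le q.\tag5$$

**Part 3.** We need two more bounds on $\pi$, one for small budgets and one for large budgets.

*Small budgets.* Let $Y$ be the sum of $g_j$ over easy arms removed prematurely. Any other removal of an arm $j$ costs more than $g_j/2$ duels, so a pass requires $Y\ge G-2T$. Expanding the product over easy arms and using the bound $q^{|J|}$ gives
$$\mathbb Ee^{Y/(2T)}\le\prod_{j\text{ easy}}\big(1+q(e^{g_j/(2T)}-1)\big)\le e^{qG/T}.$$
By Markov's inequality,
$$\pi\le e^{1-G/(4T)}\le4T/G.\tag6$$

*Large budgets.* Call a level *thin* if $\bar m_k\le2u$. The sum of $e^{-\zeta_k}$ over executed thin levels is at most $e^{-s/(2u)}$. By (4), all hard arms are removed at thin levels with probability at most $e^{-s/2}$.

Let $m'_l$ count the easy arms present at an executed level $l$, and put $Z=\sum_l2^lm'_l$. An easy arm contributes at most $4g_j$ to $Z$ through level $\lceil\log_2g_j\rceil$. By (F2), its expected later contribution is at most $g_j$. Hence $\mathbb EZ\le5G$.

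If level $k$ is not thin, choose $l\le k$ attaining $\bar m_k$. Then $m_l>2u$, so $m_l\le2m'_l$ and
$$2^km_k\le2^k\bar m_k\le2\cdot2^{l-k}\,2^lm'_l.$$
The sum of $2^km_k$ over executed levels that are not thin is therefore at most $4Z$. By (F1), some hard arm is removed at such a level with probability at most $4uq\,\mathbb EZ/T\le uG/T$. Consequently
$$\pi\le e^{-s/2}+uG/T.\tag7$$

*Summing over budgets.* Take $T=2^r$ and $s=8\log r$. The geometric mean of (5) and the better of (6) and (7) gives
$$\pi\le q^{u/2}\Big(r^{-2}+\min\{uG/2^r,\ 4\cdot2^r/G\}^{1/2}\Big),$$
where the minimum is zero if $G=0$. For fixed $a$, the hard sets are nested in $T$, so $u$ determines $G$. Summing two geometric series, the budgets with a given value of $u$ contribute at most $q^{u/2}(2+10u^{1/4})\le12uq^{u/2}$.

*Summing over candidates.* A candidate can have the value $u$ only if it fails to beat at most $u$ other arms. Among $n$ such candidates, each pair accounts for at least one failure. Hence $\binom n2\le nu$, and $n\le2u+1\le3u$. Since $q^{1/2}=\delta/100$, the whole sum is at most
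$$36\sum_{u\ge1}u^2(\delta/100)^u\le\delta/2.\qquad∎$$

### A.4 Proof of Theorem 3.3

Give each certifier its own independent supply of outcomes. The sequence of phases, candidates and scores is then independent of the certifiers. The error bound follows from a union bound.

A wrong candidate survives $t$ tests only if it passes at least half of them. By Lemma 3.2(2), this has probability at most $2^t(0.01)^{t/2}=5^{-t}$. Given that it starts, a phase thus contributes at most
$$T+\sum_{\ell\ge1}(\ell+1)T\,5^{1-\ell}\le CT$$
to $U$ in expectation.

If $T\ge C\Phi$, Search returns $a^*$ with probability at least $0.99$. Each of its tests then passes independently with probability at least $0.99$. By gambler's ruin, its score ever reaches zero with probability at most $1/99$. So each such phase is the last with probability at least $0.98$, and
$$\sum_r2^{vr}\,\mathbb P[\text{phase }r\text{ starts}]\le C\Phi^v\qquad\text{for }v\in\{\tfrac12,1\}.\tag8$$
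In particular, $\mathbb EU\le C\Phi$, and the certifier of $a^*$ almost surely receives unlimited time.

Tests and filler duels with candidate $a^*$ involve $a^*$, so $R\le U+V'$. No test is longer than the slot before it, so $\tau\le U+2V$.

Finally, suppose a phase with candidate $a^*$ starts $M$ tests before $\tau$. The preceding slots give $TM(M+1)/2\le V$. These tests therefore use at most $MT\le\sqrt{2TV}$ duels. By independence, (8) and Jensen's inequality, their expected total over all phases is at most $C\sqrt{\Phi\,\mathbb EV}$. ∎

### A.5 Proof of Theorem 3.4

**Error probability.** Let $a\ne a^*$ and $j=a^*$. Each factor of $E_j$ has conditional mean $1+(2\theta_j-1)(2p_{i_jj}-1)\le1$, so $\mathbb EE_j\le1$.

Since $p_{aj}<\frac12$, Chernoff's bound shows that, given stage 1, the sequential test of $j$ ever finishes with probability at most $\sum_ne^{-\gamma_j}/(n(n+1))=e^{-\gamma_j}$. The expectation of this bound is at most $\delta/(2N)$. So stage 2 contributes at most $\delta/2$ over all wrong candidates. Stage 3 contributes at most $\delta/2$ by Lemma 3.2(3).

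**Finite-confidence bounds.** From now on let $a=a^*$. Stage 1 uses at most $\rho L$ duels, and all later duels involve $a^*$. Thus $V'\le\rho L$.

If $H\ge L$, stage 2 costs at most $L^2\le HL$. Otherwise $N,h\le H<L$, so $\gamma_j\le CL$. Let $\nu_j$ be the length of the $j$th sequential test without the cap. For $n\ge Ch_jL$, a win rate $w\ge\frac12+\Delta_j/2$ ends the test, because $d(w)\ge\Delta_j^2/2$. Hence $\mathbb P[\nu_j>n]\le e^{-n/(2h_j)}$ for these $n$. In both cases, stage 2 costs at most $CHL$, in expectation and with probability at least $1-\delta/4$.

The hypothesis of Lemma 3.2(1) holds in stage 3 whenever $2^r\ge C(HL+\Phi+\Lambda)$. Each such test fails with probability at most $(\delta/100)^2$. So stage 3, if entered, costs at most $C(HL+\Phi+\Lambda)$, in expectation and with probability at least $1-\delta/4$. Theorem 3.3 now gives $\delta$-correctness and the first two guarantees.

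**Leading constant.** Fix the matrix and $\rho$, and let $L\to\infty$. If $\rho=0$, put $\hat y=0$. Then $\gamma_j/L\to1$ and $F(\hat y)=K(0)$.

If $\rho>0$, stage 1 is run for all large $L$, and $\hat p\to p$ in probability. Put $\hat y=0$ when it is not computed. The empirical objective converges to $F$ uniformly on the compact feasible set, and the allowance tends to $\rho$. Hence $F(\hat y)\to K(\rho)$ in probability.

With probability tending to one, $i_j$ is a true strongest opponent of $j$. The conditional mean of the logarithm of each factor of $E_j$ therefore tends to $\beta_j$ in probability. There are at most $\rho L$ factors, and their logarithms are bounded in absolute value by $\log L$. Chebyshev's inequality gives $\log E_j=\beta_j\hat y_jL+o_{\mathbb P}(L)$, and so $\gamma_j/L=(1-\beta_j\hat y_j)_++o_{\mathbb P}(1)$.

For either value of $\rho$, bounded convergence yields
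$$\mathbb E\sum_j\big(\hat y_jL+\gamma_j/\alpha_j\big)=(K(\rho)+o(1))L.\tag9$$

Fix $\varepsilon>0$ and $p'\in(\frac12,p_{a^*j})$. For large $L$ we have $\gamma_j\le2L$, and every $n\ge(\gamma_j+\varepsilon L)/d(p')$ satisfies $n\,d(p')\ge\gamma_j+\log(n(n+1))$. For these $n$, Hoeffding's inequality gives $\mathbb P[\nu_j>n\mid\gamma_j]\le e^{-2n(p_{a^*j}-p')^2}$. Summing over $n$, and then letting $\varepsilon\downarrow0$ and $p'\uparrow p_{a^*j}$, shows that
$$\mathbb E\nu_j\le\mathbb E\gamma_j/\alpha_j+o(L).$$

By Markov's inequality, stage 3 is entered with probability $O(1/L)$, so it adds $O(1)$ to $\mathbb EV$. Estimating $\hat p$ costs $o(L)$ duels. Thus (9) gives $\mathbb EV\le(K(\rho)+o(1))L$, and Theorem 3.3 transfers this bound to $\mathbb E\tau$. The reverse inequality follows from the regret guarantee, Theorem 3.5(1) and the continuity of $K$. ∎

### A.6 Proof of Theorem 3.5

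Let $N_{ij}(t)$ and $N_j(t)$ count the rounds up to $t$ that involve the pair $\{i,j\}$ and the arm $j$, respectively. We use the change-of-measure inequality of [10, Lemma 1]. For matrices $p,p'$, a stopping time $\sigma$, and an event $A\subseteq\{\sigma<\infty\}$ determined at time $\sigma$,
$$\sum_{i<j}\mathbb E_pN_{ij}(\sigma)\,\mathrm{kl}(p_{ij},p'_{ij})\ge\mathrm{kl}(\mathbb P_pA,\mathbb P_{p'}A).\tag{10}$$
If $\sigma$ may be infinite, apply the inequality at $\sigma\wedge t$ and let $t\to\infty$. We also use $\mathrm{kl}(1-\delta,\delta)\ge L'$ and $\mathrm{kl}(x,z)\ge x\log(1/z)-\log2$.

**Part 1.** We may assume $\mathbb E\tau<\infty$. For $j\ne a^*$, put
$$X_j=\mathbb EN_{a^*j}(\tau),\qquad Y_j=\sum_{i\ne a^*:\ p_{ij}>1/2}\mathbb EN_{ij}(\tau).$$
Replace each $p_{ij}\ge\frac12$, $i\ne j$, by $\frac12-\varepsilon$, and adjust $p_{ji}$ accordingly. This makes $j$ the Condorcet winner. Apply (10) to the event that $a^*$ is announced, and let $\varepsilon\to0$. We obtain $\alpha_jX_j+\beta_jY_j\ge L'$.

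No duel is counted for two different arms $j$. Hence $\sum_j(X_j+Y_j)\le\mathbb E\tau$ and $\sum_jY_j\le\mathbb ER$. Taking $y_j=Y_j/L'$ in (1) proves part 1.

**Preparation for parts 2 and 3.** Let the learner permute the labels uniformly before it starts. It becomes symmetric and remains $\delta$-correct, and its costs equal the averages in the statement. We work on the linear matrix, whose entries lie in $[\frac14,\frac34]$. On that interval $\mathrm{kl}(x,z)\le6(x-z)^2$.

Set $c_0=1/2400$ and $n_j=\lceil c_0h_j\rceil$. Let $A_j$ be the event that $N_j$ reaches $n_j$ by time $\tau$, and does so no later than $N_1$ reaches $n_j$.

**Lemma A.2.** *For every $j\ge2$, $\mathbb PA_j\ge0.3$.*

*Proof.* Record the history until the announcement, or until the learner selects a duel that brings $N_1$ or $N_j$ to $n_j$, whichever comes first. In the latter case omit that duel's outcome. At most $2(n_j-1)\le2c_0h_j$ recorded outcomes involve arm 1 or arm $j$.

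Swapping these two arms changes each duel probability by at most $2\Delta_j$. The two laws of the record thus have divergence at most $48c_0$. By Pinsker's inequality, their total variation distance is at most $0.1$.

Announcing arm 1 is wrong after the swap, and any other announcement is wrong before it. So the announcement comes first with probability at most $2\delta+0.1\le0.3$. By symmetry, the record ends with $N_1$ reaching $n_j$ with probability at most $\mathbb PA_j+0.1$. Therefore $1\le0.4+2\mathbb PA_j$. ∎

**Lemma A.3.** *Let $J\subseteq\{2,\dots,N\}$, and let $\Phi_J$ be the value of $\Phi$ for its gaps. Let $\sigma\le\tau$ be a stopping time invariant under permutations of $J$. If $\mathbb P[N_j(\sigma)\ge n_j]\ge0.3$ for all $j\in J$, then $\mathbb E\sigma\ge c\Phi_J$.*

*Proof.* Assume $\mathbb E\sigma<\infty$, and put $x_j=\mathbb EN_j(\sigma)/h_j\ge0.3c_0$. From each scale present in $J$, choose a representative minimizing $x_j$. For $y\ge1$, let $J_y$ be the set of representatives with $x_j\le y$. We claim that $|J_y|\le e^{Cy}$.

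Suppose $J_y$ is nonempty, and let $a\in J_y$ have the largest gap. Let $Q$ be given by the linear formula with $\Delta_a$ replaced by zero. For $b\in J_y$, let $Q^b$ be $Q$ with labels $a$ and $b$ swapped.

Passing from the original matrix to $Q^b$ lowers the parameter of $a$ by at most $\Delta_a$ and that of $b$ by $\Delta_b$. No other parameter changes. The left side of (10) is thus at most $6(x_a+x_b)\le12y$.

By the hypothesis and Markov's inequality, $N_b(\sigma)$ lies in $I_b=[c_0h_b,10yh_b]$ with probability at least $0.2$. Symmetry and (10) give
$$\mathbb P_Q[\sigma<\infty,\ N_a(\sigma)\in I_b]=\mathbb P_{Q^b}[\sigma<\infty,\ N_b(\sigma)\in I_b]\ge e^{-65y}.$$
The representatives have distinct scales, so any number lies in at most $2+\log_2(10y/c_0)$ of the intervals $I_b$. Summing over $b$ proves the claim.

List the representatives in increasing order of $x_j$. The claim and the bound $x_j\ge0.3c_0$ show that the $i$th has $x_j\ge c\log(2ei^2)$. Gibbs' inequality with weights $1/(2i^2)$ now gives
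$$2\mathbb E\sigma\ge\sum_{j\in J}h_jx_j\ge c\Phi_J.\qquad∎$$

**Part 2, sample complexity.** The two lemmas with $\sigma=\tau$ and $J=\{2,\dots,N\}$ give $\mathbb E\tau\ge c\Phi$. On a linear matrix $\beta_j=\alpha_j\le4\Delta_j^2$, so part 1 gives $\mathbb E\tau\ge HL'/4\ge HL/8$.

**Part 2, regret.** Let $N\ge3$ and $J=\{3,\dots,N\}$. Let $\sigma$ be the earlier of $\tau$ and the time at which $N_1$ reaches $n_3$. Then $\sigma\le R+n_3$. For $j\in J$ we have $n_j\le n_3$, so $A_j$ implies $N_j(\sigma)\ge n_j$. The two lemmas give
$$\mathbb ER+n_3\ge c\Phi^-.\tag{11}$$

It remains to absorb $n_3$. Let $M_i$ count the rounds among the first $\min(\tau,n_3)$ that omit arm $i$. Every pair omits one of the arms $1,2,3$, and $\tau\ge n_3$ on $A_3$. Hence $\mathbb E(M_1+M_2+M_3)\ge0.3n_3$.

These counts depend on at most $n_3-1$ outcomes. As in Lemma A.2, swapping arm 1 with $i\in\{2,3\}$ changes their law by at most $0.1$ in total variation. By symmetry, $\mathbb EM_i\le\mathbb EM_1+0.1n_3$. It follows that $\mathbb ER\ge\mathbb EM_1\ge n_3/30$. Together with (11), this gives $31\,\mathbb ER\ge c\Phi^-$.

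**Part 3.** Take $n$ large and $y\ge1$. Suppose $\mathbb E\tau\le y4^k$ whenever $\Delta_2=2^{-k}$ with $n<k\le2n$. By Lemma A.2 and Markov's inequality, on each such instance $N_2(\tau)\in[c_04^k,10y4^k]$ with probability at least $0.2$.

By (10), each of these events, intersected with $\{\tau<\infty\}$, has probability at least $e^{-65y}$ under the single matrix with $\Delta_2=0$. The overlap bound used in Lemma A.3 gives $n\le e^{Cy}$. So for every large $n$, some $k\in(n,2n]$ has $\mathbb E\tau\ge c\,4^k\log n\ge c\Lambda$. ∎
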